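\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\title{Optimal large-error tails for linear sketches of the Shannon entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly the error probability can decrease when the Shannon entropy of a stream with non-negative cumulative quantities is estimated from $k$ linear counters and the total quantity. If the quantities are real and the number of item types is unbounded, then every such sketch has worst-case probability at least $(1+2\epsilon)^{-k}$ of an additive error exceeding $\epsilon$. For all $k$ and all large $\epsilon$, the maximally skewed stable sketch of Clifford and Cosma attains $(2\epsilon-6\log\epsilon)^{-k}$ once its estimator is re-centred. Its polynomial tail is therefore optimal as $\epsilon\to\infty$, in the exponent and, for fixed $k$, in the leading constant. With $N$ item types and fixed $0<c<1/2$, accuracy $c\log N$ with error probability $1/N$ takes $(1+o(1))\log N/\log\log N$ counters, whereas a constant number suffices for a R\'enyi entropy of any fixed order in $(0,1)$. For integer streams of total at most $T$, where $N^7\le T\le N^{O(1)}$, the same task takes $\Theta(\log^2N/\log\log N)$ bits among linear sketches over abelian groups, random bits not counted. The lower bounds come from a linear program with exponential costs. They are not sharp for small $\epsilon$.
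\end{abstract}

\section{INTRODUCTION}

The empirical Shannon entropy is a standard summary of streaming data. In network monitoring, a large change in the entropy is treated as a sign of an anomaly. A monitor is consulted many times, so the probability of a gross error matters as well as the size of a typical one.

\citet{CC13} estimate the entropy from $k$ random projections to the maximally skewed stable distribution of index $\alpha=1$. Earlier sketches approach the Shannon entropy through R\'enyi or Tsallis entropies of order $\alpha$ near 1, while theirs works at the limit itself. They bound each tail of the error by $\exp(-k\epsilon^2/G)$, where $G$ depends on $\epsilon$ and tends to 6 as $\epsilon\to0$. For large $\epsilon$, however, the error probability decreases only like $\epsilon^{-k}$. At any fixed order $\alpha\in(0,1)$ it can be made to decrease exponentially in $\epsilon$. One might suspect that the heavy tail is a side effect of taking the limit, and that another sketch would remove it.

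This paper shows that no linear sketch removes it. We find the optimal tail, show that the projections of Clifford and Cosma attain it, and deduce the space that a linear sketch needs to estimate the entropy coarsely but reliably.

\subsection{Notation and terminology}

We work in the relaxed strict-turnstile model. There are $N$ item types, and at the time of the query their cumulative quantities form a non-zero vector $a\in\R_+^N$. We write $|a|$ for the sum of the entries, $p=a/|a|$, and
$$
H(p)=\sum_i\varphi(p_i),\qquad \varphi(u)=-u\log u .
$$
Logarithms are natural unless a base is shown, and $\one$ is the all-ones vector.

A \emph{linear sketch with $k$ counters} consists of a random seed $\omega$, a real $k\times N$ matrix $A$ determined by $\omega$, and a measurable estimator $\hat H$ that depends on $\omega$, $Aa$ and $|a|$. The entries of $A$ may have any joint distribution. The seed and the total $|a|$ are free. The best achievable error probability is
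$$
R_N(k,\epsilon)=\inf_{\text{sketches}}\ \sup_a\ \P\big(|\hat H-H(p)|>\epsilon\big).
$$
It is non-decreasing in $N$, and we denote its limit by $R(k,\epsilon)$.

To measure space in bits, we restrict the input to $a\in\Z_+^N$ with $1\le|a|\le T$. A \emph{group sketch with $s$ bits} replaces $A$ by a homomorphism $\pi$ from $\Z^N$ to an abelian group, determined by $\omega$, that takes at most $2^s$ values on these inputs. This covers integer counters and counters with arbitrary moduli.

\subsection{The maximally skewed stable sketch}\label{sec:stable}

We use the following facts from \citet[Table 1, Lemmas 2.1 and 2.2]{CC13}. Let $S$ be uniform on $(0,1)$, and let $\xi$ be an independent standard exponential variable. Then
\begin{equation}\label{eq:rep}
X=g\big(\pi(1-S)\big)+\log\xi,\qquad g(u)=u\cot u+\log\frac{\sin u}{u},
\end{equation}
has the stable distribution $F(x;1,-1,\pi/2,0)$, and $\E e^X=1$. If the entries of $A$ are independent copies of $X$, then the coordinates $y_j$ of $Ap$ are independent copies of $X-H(p)$. The \emph{log-mean estimator} is
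$$
\hat H_{lm}=-\log\Big(k^{-1}\sum_{j=1}^k e^{y_j}\Big).
$$

\subsection{Related work on lower bounds}

Entropy sketches based on frequency moments are given by \citet{HNO08} and \citet{LZ11}. Lower bounds in bits are obtained from communication complexity by \citet{CCM10}, \citet{KNW10} and \citet{JW19}, and the dependence on a small error probability is studied by \citet{JW13}. These results address small $\epsilon$. For coarse approximation, \citet{CK16} treat deterministic algorithms, including algorithms for entropy, and \citet{LLWZ22} treat randomized algorithms for norms, distinct elements and heavy hitters. We know of no earlier lower bound that forces a polynomial tail in entropy estimation.

Lower bounds on the number of real counters usually rely on Gaussian inputs, whose linear images are explicit; see, for example, \citet{GW18}. We use Pareto inputs and control their images by a random linear program. The conditioning argument in Lemma~\ref{lem:lp} is that of \citet{DFM86}, who bound the expected value of such a program. Its distributional form is close to the gamma-type results of stochastic geometry \citep{MZ96}. The resulting inequality for Pareto vectors extends to $k$ linear forms the independent, index-one case of a theorem of \citet{CEW25}.

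To pass from counters to bits we use short vectors in the kernel of the sketch, an idea found in \citet{G08}, \citet{LNW14} and the lifting theorem of \citet{GLWYZ25}. That theorem is stated for bounded integer matrices and error probabilities that are at least inverse polynomial. We prove a simple version for entropy that allows any group and any error probability.

\subsection{Our contributions}

Table~\ref{alg} re-centres the log-mean estimator for a target accuracy $\epsilon$. Theorem~\ref{thm:main} and Lemma~\ref{lem:upper} show that, for an absolute constant $\epsilon_0$,
\begin{equation}\label{eq:main}
(2\epsilon+1)^{-k}\ \le\ R(k,\epsilon)\ \le\ (2\epsilon-6\log\epsilon)^{-k}
\qquad(k\ge1,\ \epsilon\ge\epsilon_0).
\end{equation}
The lower bound holds for every $\epsilon>0$. When the number of item types is unbounded, we obtain the following.
\begin{itemize}
\item As $\epsilon\to\infty$, $R(k,\epsilon)\sim(2\epsilon)^{-k}$ for fixed $k$, and $R(k,\epsilon)^{1/k}\sim(2\epsilon)^{-1}$ uniformly in $k$.
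\item The $q$th absolute moment of the error can be kept bounded if and only if $q<k$. In particular, a bounded mean square error takes exactly three counters.
\end{itemize}
For $N$ item types and error probability $\rho$, put $K=\log(1/\rho)/\log\epsilon$. Suppose that
\begin{equation}\label{eq:regime}
\epsilon\to\infty,\qquad K\to\infty,\qquad 2\epsilon+\log K\le(1-\eta)\log N\quad\text{for a fixed }\eta\in(0,1).
\end{equation}
\begin{itemize}
\item The least possible number of counters is $(1+o(1))K$.
\item If $T\ge N^7$, the least possible size of a group sketch is $\Theta(K\log T)$ bits.
\end{itemize}
The last condition in \eqref{eq:regime} is essentially necessary, since about $Ne^{-2\epsilon}$ counters give accuracy $\epsilon$ with certainty.

\begin{table}[ht]
\caption{The re-centred log-mean estimator for accuracy $\epsilon$}\label{alg}
\begin{center}
\begin{tabular}{ll}
\hline
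{\bf 1:} & Draw the entries of the $k\times N$ matrix $A$ independently from \eqref{eq:rep}.\\
{\bf 2:} & Maintain $Aa$ and $|a|$ over the stream.\\
{\bf 3:} & At the query, compute $\hat H_{lm}$ from $y=Aa/|a|$.\\
{\bf 4:} & Return $\hat H_\epsilon=\hat H_{lm}-\epsilon+\log(2\epsilon)$.\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{THE LOWER BOUND}

\subsection{The method of random costs}\label{sec:method}

Put $n=N-1$ and $\ell=\log n$, and assume $1\le k\le n$. Given a scale $M$, associate with each $x\in\R_+^n$ with $|x|\le M$ the probability vector
$$
p(x)=(1-|x|/M,\ x_1/M,\dots,x_n/M).
$$
Fix the seed. If $A$ has columns $A_0,\dots,A_n$, then $Ap(x)=A_0+Bx/M$, where $B$ has columns $A_i-A_0$. So the estimate is a function of $Bx$. By enlarging the row space of $B$ if necessary, we may assume that $B$ has rank $k$.

Adding $\theta$ to every coordinate of $x$ changes the sketch by $\theta B\one$. The same change can be produced by increasing only $k$ coordinates, and the two resulting inputs have very different entropies. The difficulty is to show, for every $B$, that suitable increases occur by chance often enough. We draw the coordinates from exponential distributions with random rates, and choose the increases that are cheapest for those rates.

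Let $E_1,\dots,E_n,\xi_1,\dots,\xi_n$ be independent standard exponential variables, let $\kappa\ge0$, and define
$$
c_i=\kappa+E_i,\qquad r_i=\xi_i/c_i .
$$
Then $\P(r_i>u)=e^{-\kappa u}/(1+u)$. For $\kappa>0$, integration gives $\E r_i=\E\log(1+\xi_i/\kappa)$ and
\begin{equation}\label{eq:moments}
\log(1/\kappa)-1\le\E r_i\le\log(1+1/\kappa),\qquad \E r_i^2\le2/\kappa .
\end{equation}

\begin{lemma}\label{lem:lp}
There are a set $J$ of $k$ indices, a vector $z\ge0$ supported on $J$, and a variable $G$, all functions of $E_1,\dots,E_n$, with the following properties.
\begin{enumerate}
\item[(a)] $Bz=B\one$, and the cost $V=c\cdot z$ satisfies $\kappa|z|\le V\le\kappa n+G$.
\item[(b)] $G$ is a function of $(J,E_J)$, and $\E e^{-\theta G}=(1+\theta)^{-k}$ for $\theta\ge0$.
\item[(c)] For $i\notin J$ we have $E_i\ge E_i'$, where, given $(J,E_J)$, the $E_i'$ are independent standard exponential variables.
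\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_1,\dots,b_n$ be the columns of $B$, and let $b=B\one$. Since $B$ has rank $k$, the vector $b$ is interior to the cone generated by the columns. Choose $b'$ in this cone and outside the span of every $k-1$ columns. Choose it so close to $b$ that $B_J^{-1}b'>0$ implies $B_J^{-1}b\ge0$ for every basis $J$.

The program $\min\{c\cdot v:\ v\ge0,\ Bv=b'\}$ is feasible, bounded and non-degenerate. For a basis $J$, let $\lambda_J$ solve $\lambda_J\cdot b_j=c_j$ for $j\in J$. A feasible basis is optimal exactly when
\begin{equation}\label{eq:opt}
c_i\ge\lambda_J\cdot b_i\quad\text{for all }i\notin J .
\end{equation}
Almost surely there is no equality in \eqref{eq:opt} for any basis, so exactly one feasible basis $J$ is optimal. Put $z_J=B_J^{-1}b$, with $z_i=0$ for $i\notin J$, and
$$
m_i=\max(\lambda_J\cdot b_i-\kappa,\,0),\qquad G=\sum_{i=1}^n m_i .
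$$
Then $V=\lambda_J\cdot b=\sum_i\lambda_J\cdot b_i\le\kappa n+G$. Since $c_i\ge\kappa$, this proves (a).

For a fixed feasible basis, the $m_i$ depend only on $E_J$, and \eqref{eq:opt} says that $E_i\ge m_i$ for $i\notin J$. By lack of memory, (c) holds with $E_i'=E_i-m_i$. Moreover $m_j=E_j$ for $j\in J$, so
$$
\sum_{i=1}^nE_i=G+\sum_{i\notin J}E_i' .
$$
The two terms on the right are independent. Taking Laplace transforms gives $(1+\theta)^{-n}=\E e^{-\theta G}\,(1+\theta)^{-(n-k)}$, which proves (b).
\end{proof}

We now use lack of memory a second time. Given $c$, the event $\{r\ge\theta z\}$ has probability $e^{-\theta V}$. Conditionally on this event, $r$ has the distribution of $r+\theta z$. Hence, for every Borel set $F$,
\begin{equation}\label{eq:shift}
\P(r\in F\mid c)\ \ge\ e^{-\theta V}\,\P(r+\theta z\in F\mid c).
\end{equation}
With $\kappa=0$, it follows that the distributions of $Br$ and $B(r+\theta\one)$ are at total variation distance at most $1-(1+\theta)^{-k}$. Equality holds when $B$ selects $k$ coordinates.

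The next lemma compares the entropies of the two kinds of input.

\begin{lemma}\label{lem:gap}
Let $w,z\in\R_+^n$, where $z$ has at most $k$ non-zero entries, and let $\theta>0$. Suppose that $x=w+\theta z$ and $x'=w+\theta\one$ satisfy $|x|,|x'|\le M$. Then
$$
H(p(x'))-H(p(x))\ \ge\ \frac{\theta}{M}\big[n(\ell-1)-|z|\log k\big]
-\varphi\Big(\frac{\theta|z|}{M}\Big)-\varphi\Big(1-\frac{|x|}{M}\Big).
$$
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\subsection{Derivation of the bound for an unbounded number of types}

\begin{theorem}\label{thm:main}
There are distributions $\Pi_N$ on probability vectors of length $N$ such that, for every fixed $k\ge1$ and $\epsilon>0$,
$$
\liminf_{N\to\infty}\ \inf\ \P_{p\sim\Pi_N}\big(|\hat H-H(p)|>\epsilon\big)\ \ge\ (1+2\epsilon)^{-k},
$$
where the infimum is over linear sketches with $k$ counters. In particular, $R(k,\epsilon)\ge(1+2\epsilon)^{-k}$.
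\end{theorem}

\begin{proof}
Take $h=\ell^{1/4}$, $\kappa=1/(hn)$ and $M=n(\ell+\sqrt\ell)$. Let $x=r+\vartheta\one$, where $\vartheta$ is uniform on $[0,h]$ and independent of the other variables. Call $x$ \emph{typical} if $\big||x|/n-\ell\big|\le\sqrt\ell$. By \eqref{eq:moments}, $|r|/n$ has mean $\ell+O(\log\ell)$ and variance at most $2h$. So $x$ is typical with probability $1-o(1)$. Let $\Pi_N$ be the distribution of $p(x)$, with an arbitrary fixed probability vector substituted when $x$ is not typical.

Fix the seed and a number $d>2\epsilon$. Call $x$ \emph{solved} if it is typical and the estimate is within $\epsilon$ of $H(p(x))$. Condition on a value of $c$ for which $G\le h-1$. This holds with probability $1-o(1)$, and it implies $|z|\le n\sqrt\ell$ by Lemma~\ref{lem:lp}(a).

Suppose that $w\ge0$, that $d\le\theta\le h$, and that $w+\theta z$ and $w+\theta\one$ are both typical. The two arguments of $\varphi$ in Lemma~\ref{lem:gap} are at most $1/h$ and $2/\sqrt\ell$. So for large $N$ the two entropies differ by at least
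$$
d\,\frac{\ell-1-\sqrt\ell\log k}{\ell+\sqrt\ell}-o(1)>2\epsilon .
$$
The two inputs have the same sketch, so they cannot both be solved.

Assume first that $z\ne0$. Put $\tau=\min\{r_j/z_j:z_j>0\}$ and $r^\circ=r-\tau z$. The event $\{\tau\ge t\}$ equals $\{r\ge tz\}$, and subtracting $tz$ from $r$ does not change $r^\circ$. By lack of memory, $\tau$ is exponential with rate $V$ and independent of $r^\circ$. Condition on $r^\circ$ as well. For each value $v$ of $\tau+\vartheta$, the possible inputs are
$$
r^\circ+tz+(v-t)\one,\qquad \max(v-h,0)\le t\le v,
$$
where $t$ is the value of $\tau$. By the preceding paragraph, the values of $t$ that give solved inputs lie in an interval of length $d$. The conditional probability that $x$ is solved is therefore at most
$$
\frac1h\int_0^\infty e^{-V\max(v-h,0)}\big(1-e^{-dV}\big)\,dv
=\big(1-e^{-dV}\big)\Big(1+\frac1{hV}\Big)\le1-e^{-dV}+\frac dh .
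$$
If $z=0$, then $V=0$ and the last bound still holds. Indeed, given $r$, the values of $\vartheta$ that give solved inputs lie in an interval of length $d$.

Averaging over $c$, the error probability is at least
$$
\E e^{-dV}-o(1)\ \ge\ e^{-d/h}(1+d)^{-k}-o(1).
$$
None of the $o(1)$ terms depends on the sketch or the seed. Average over the seed, let $N\to\infty$, and then let $d$ decrease to $2\epsilon$.
\end{proof}

\section{TAIL BOUNDS, MOMENTS, AND SPACE COMPLEXITY}

The error of $\hat H_{lm}$ has one heavy tail and one very light tail. The estimator in Table~\ref{alg} gives almost the whole tolerance $2\epsilon$ to the heavy side.

\begin{lemma}\label{lem:upper}
There is an absolute constant $\epsilon_0$ such that, for all $N$, $k$, $p$ and all $\epsilon\ge\epsilon_0$,
$$
\P\big(|\hat H_\epsilon-H(p)|>\epsilon\big)\le(2\epsilon-6\log\epsilon)^{-k}.
$$
Moreover, for fixed $k$, $\P(|\hat H_{lm}-H(p)|>\epsilon)=O(\epsilon^{-k})$ uniformly in $N$ and $p$.
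\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

This completes the proof of \eqref{eq:main}. It also settles which moments of the error can be controlled.

\begin{corollary}
Fix $k\ge1$ and $q>0$. The minimax value of $\E|\hat H-H(p)|^q$ over linear sketches with $k$ counters is bounded as $N\to\infty$ if and only if $q<k$.
\end{corollary}
\begin{proof}
For $q<k$, use $\hat H_{lm}$. The distributions $\Pi_N$ do not depend on $\epsilon$. So by Fatou's lemma the lower limit of the minimax value is at least $\int_0^\infty q\epsilon^{q-1}(1+2\epsilon)^{-k}\,d\epsilon$, which is infinite for $q\ge k$.
\end{proof}

Theorem~\ref{thm:main} holds $k$ and $\epsilon$ fixed. Some restriction is needed when they grow with $N$. If the types are divided into $k$ blocks of size at most $\lceil N/k\rceil$, then the block totals locate $H(p)$ in an interval of length $\log\lceil N/k\rceil$. So $R_N(k,\epsilon)=0$ when $2\epsilon\ge\log\lceil N/k\rceil$. The polynomial tail persists almost up to this point.

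\begin{theorem}\label{thm:finite}
For each $\eta\in(0,1)$ there are constants $C_\eta$ and $N_\eta$ such that
$$
R_N(k,\epsilon)\ge(C_\eta\,\epsilon)^{-k}
$$
whenever $N\ge N_\eta$, $k\ge1$, $\epsilon\ge1$ and $2\epsilon+\log k\le(1-\eta)\log N$. If $\epsilon\to\infty$ and $\epsilon+\log k=o(\log N)$, then
$$
R_N(k,\epsilon)\ge\tfrac18\big((2+o(1))\,\epsilon\big)^{-k}.
$$
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The next lemma transfers these bounds to integer streams.

\begin{lemma}\label{lem:lift}
Let $N\ge100$, $T\ge N^7$ and $s\ge1$. Suppose that a group sketch with $s$ bits has accuracy $\epsilon$ with error probability at most $\rho$ for every $a\in\Z_+^N$ with $1\le|a|\le T$. Then
$$
R_N(k,\epsilon+1)\le2\rho\qquad\text{for }k=\big\lceil s/\log_2(T/N^6)\big\rceil .
$$
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\begin{theorem}\label{thm:space}
Let $K=\log(1/\rho)/\log\epsilon$, and assume \eqref{eq:regime}. The least number of counters in a linear sketch with accuracy $\epsilon$ and error probability at most $\rho$ is $(1+o(1))K$. If also $T\ge N^7$, the least number of bits in a group sketch with this guarantee is $\Theta(K\log T)$.
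\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

For example, take $\rho=1/N$ and $\epsilon=c\log N$, with $0<c<1/2$ fixed. Then $K\sim\log N/\log\log N$, whatever the value of $c$. At $c=1/2$, a constant estimate already succeeds.

For comparison, fix $\alpha\in(0,1)$ and consider the R\'enyi entropy $H_\alpha(p)=(1-\alpha)^{-1}\log\sum_ip_i^\alpha$. Compressed counting \citep{L09} gives independent counters $y_j$ distributed as $(\sum_ip_i^\alpha)^{1/\alpha}Z$, where $\E e^{-\lambda Z}=e^{-\lambda^\alpha}$. Markov's inequality, applied to $1-e^{-Z/u}$ and to $e^{-uZ}$, gives $\P(Z>u)\le2u^{-\alpha}$ and $\P(Z<1/u)\le u^{-\alpha}$. So $\frac{\alpha}{1-\alpha}\log y_j$ misses $H_\alpha(p)$ by more than $\epsilon$ with probability at most $3e^{-(1-\alpha)\epsilon}$. The median of $k$ such estimates does so with probability at most
$$
\big(12\,e^{-(1-\alpha)\epsilon}\big)^{k/2}.
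$$
In the example above, a number of counters depending only on $\alpha$ and $c$ is thus enough for $H_\alpha$.

\section{CONCLUSION}

The heavy tail of the log-mean estimator belongs to the problem of sketching the Shannon entropy linearly. With an unbounded number of types, no choice of $k$ linear counters gives error probability below $(1+2\epsilon)^{-k}$. The maximally skewed stable projections attain this bound asymptotically for large $\epsilon$, after a deterministic shift of the estimate.

Two questions remain open. Our bound is weak for small $\epsilon$, and it does not decide whether these projections also permit the least asymptotic variance among linear sketches. Also, the proofs use linearity and a matrix chosen before the data are seen. They do not cover adaptive measurements or general streaming algorithms.

\section*{APPENDIX -- SUPPLEMENTARY MATERIAL}

\paragraph{Proof of Lemma~\ref{lem:gap}}
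Put $q=\theta|z|/M\le1$. The function $\varphi$ is subadditive, and $z$ has at most $k$ non-zero entries, so
$$
H(p(x))\le\varphi(1-|x|/M)+\sum_i\varphi(w_i/M)+\varphi(q)+q\log k .
$$
Since $\varphi$ is concave, and non-negative on $[0,1]$,
$$
H(p(x'))\ge\sum_i\varphi(x_i'/M)\ge\sum_i\varphi(w_i/M)+\frac\theta M\sum_i\big(-\log(x_i'/M)-1\big).
$$
Finally, $|x'|\le M$ and Jensen's inequality give $-\sum_i\log(x_i'/M)\ge n\ell$. Subtracting the two displays proves the lemma.

\paragraph{Proof of Lemma~\ref{lem:upper}}
Put $\theta=2\epsilon$ and $W_j=e^{y_j+H(p)}$, and let $\bar W$ be the mean of the $W_j$. Then $\hat H_{lm}-H(p)=-\log\bar W$. So $\hat H_\epsilon$ is within $\epsilon$ of $H(p)$ exactly when
$$
\theta e^{-\theta}\le\bar W\le\theta .
$$
By \eqref{eq:rep}, the $W_j$ are independent copies of $W=e^Y\xi$, where $Y=g(\pi(1-S))$. For $0<u<\pi$ we have $u\cot u\le1$ and $\sin u\le u$, so $Y\le1$. The inequalities $\cot\pi S\le1/(\pi S)$ and $\sin\pi S\ge\pi S(1-S)$ give
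\begin{equation}\label{eq:Y}
Y\ge-1/S-\log(1/S).
\end{equation}

Since $W\le e\xi$, we have $\E e^{W/(2e)}\le2$. The Chernoff bound gives
\begin{equation}\label{eq:light}
\P(\bar W>\theta)\le\big(2e^{-\theta/(2e)}\big)^k .
\end{equation}
For the other side, take $t=e^\theta/\theta^2$ and $v=\theta-4\log\theta$, with $\theta$ large. By \eqref{eq:Y}, $1/S\le\theta-5\log\theta$ implies $Y\ge-v$. Hence
\begin{equation}\label{eq:laplace}
\E e^{-tW}=\E\frac1{1+te^Y}\le\P(Y<-v)+\frac{e^v}{t}\le\frac1{\theta-5\log\theta}+\frac1{\theta^2}.
\end{equation}
The Chernoff bound gives $\P(\bar W<\theta e^{-\theta})\le(e^{1/\theta}\,\E e^{-tW})^k$. A sum of $k$th powers of positive numbers is at most the $k$th power of their sum. So the total error probability is at most
$$
\Big(\frac1{\theta-5\log\theta}+O(\theta^{-2})\Big)^k,
$$
with an absolute implied constant. For large $\epsilon$, this is at most $(2\epsilon-6\log\epsilon)^{-k}$.

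For the second statement, \eqref{eq:Y} gives $Y\ge-2/S$. So $\P(W<e^{-u})\le4/u+e^{-u/2}$ for $u>0$, and
$$
\P(\bar W<e^{-\epsilon})\le\P(W<ke^{-\epsilon})^k=O(\epsilon^{-k}).
$$
Also $\P(\bar W>e^\epsilon)\le e^{-\epsilon}$, because $\E W=1$.

\paragraph{Proof of Theorem~\ref{thm:finite}}
We first prove an explicit bound. Suppose that $1\le k\le n$, and that $\theta,U>0$ satisfy
\begin{equation}\label{eq:cond}
\frac{\theta\,\big[\ell-1-(1+4U)\log k\big]}{\ell+2+(1+10U)\theta}\ \ge\ 2\epsilon+1 .
\end{equation}
We claim that
\begin{equation}\label{eq:explicit}
R_N(k,\epsilon)\ge\tfrac18\big(e^{1/U}(1+\theta)\big)^{-k}.
\end{equation}

Use the construction of Section~\ref{sec:method} with
$$
\kappa=\frac{k}{U\theta n},\qquad M=n\big(\ell+2+(1+10U)\theta\big).
$$
Fix the seed, and define a probability measure $\mathbb{Q}$ by $d\mathbb{Q}=(1+\theta)^ke^{-\theta G}\,d\P$. Under $\mathbb{Q}$, the mean of $G$ is $k/(1+\theta)$. The conditional distribution of the other variables given $(J,E_J)$ is unchanged. Each of the following three statements fails with $\mathbb{Q}$-probability at most $1/4$.
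\begin{enumerate}
\item[(i)] $|z|\le(1+4U)n$. This is Markov's inequality, since $|z|\le n+G/\kappa$ and $G/\kappa$ has mean at most $Un$.
\item[(ii)] $\sum_{j\in J}r_j\le4U\theta n$. This is Markov's inequality, since the mean of the sum is at most $k/\kappa=U\theta n$.
\item[(iii)] $\sum_{i\notin J}r_i\le n(\ell+2+2U\theta)$. By Lemma~\ref{lem:lp}(c), the sum is at most $\sum_{i\notin J}\xi_i/(\kappa+E_i')$. By \eqref{eq:moments}, the latter has mean at most $n\log(1+U\theta n)\le n(\ell+U\theta)$ and variance at most $2U\theta n^2$. Now apply Chebyshev's inequality and $(2+U\theta)^2\ge8U\theta$.
\end{enumerate}
Let $\mathcal A$ be the event that all three hold, so that $\mathbb{Q}(\mathcal A)\ge1/4$. On $\mathcal A$, the vectors $r+\theta z$ and $r+\theta\one$ both have sum at most $M$. By Lemma~\ref{lem:gap}, \eqref{eq:cond} and $\varphi\le1/e$, their entropies differ by more than $2\epsilon$. Their sketches are equal.

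Let $F$ be the set of $x\ge0$ with $|x|\le M$ for which the estimate misses $H(p(x))$ by more than $\epsilon$. On $\mathcal A$, at least one of the two vectors belongs to $F$. By \eqref{eq:shift},
\begin{align*}
\P(r\in F)+\P(r+\theta\one\in F)
&\ge\E\Big[e^{-\theta V}\big(\mathbb I(r+\theta z\in F)+\mathbb I(r+\theta\one\in F)\big)\Big]\\
&\ge e^{-\theta\kappa n}(1+\theta)^{-k}\,\mathbb{Q}(\mathcal A)
\ \ge\ \tfrac14e^{-k/U}(1+\theta)^{-k}.
\end{align*}
The distributions of $r$ and $r+\theta\one$ do not depend on the seed. So after averaging over the seed, the left side is at most twice the worst-case error probability. This proves \eqref{eq:explicit}.

Now put $\Delta=\ell-1-(1+10U)(2\epsilon+1+\log k)$. If $\Delta>0$, then \eqref{eq:cond} holds with $\theta=(2\epsilon+1)(\ell+2)/\Delta$.

For the first assertion, take $U=\eta/30$. Since $\log N\le\ell+1$, we have
$$
\Delta\ge\tfrac23\eta\ell-4\ge\tfrac12\eta(\ell+2)\qquad\text{when }\ell\ge30/\eta .
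$$
Thus $\theta\le6\epsilon/\eta$, and we may take $C_\eta=56e^{30/\eta}/\eta$.

For the second assertion, take $U=(\ell/(\epsilon+\log k))^{1/2}$, which tends to infinity. Then $\Delta=(1-o(1))\ell$ and $\theta=(2+o(1))\epsilon$.

\paragraph{Proof of Lemma~\ref{lem:lift}}
Put $L=\lfloor T/N^6\rfloor$ and $D=N^4L$, and fix the seed. Let $\mathcal Z$ be the space of vectors in $\R^N$ with sum zero, and let $\Lambda=\mathcal Z\cap\ker\pi$. Let $\mathcal S$ be the real span of the vectors $v\in\Lambda$ with $\|v\|_\infty\le NL$. By rounding coefficients in a basis of such vectors, every point of $\mathcal S$ is within $N^2L$ of $\Lambda$ in the maximum norm.

Let $k'$ be the codimension of $\mathcal S$ in $\mathcal Z$, and let $e_0,\dots,e_{N-1}$ be the coordinate vectors. Choose a set $I$ of $k'$ indices such that the vectors $e_i-e_0$, $i\in I$, are independent modulo $\mathcal S$. Consider the valid inputs
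$$
Te_0+\sum_{i\in I}m_i(e_i-e_0),\qquad m_i\in\{0,\dots,L\}.
$$
If two of them had the same image under $\pi$, their difference would lie in $\mathcal S$, which is impossible. So $(L+1)^{k'}\le2^s$, and $k'\le k$. Choose a real $k\times N$ matrix $A$ with $\mathcal Z\cap\ker A=\mathcal S$.

The new estimator works as follows. From $Ap$, compute the real vector $\tilde p$ of least Euclidean norm that has sum 1 and satisfies $A\tilde p=Ap$. Draw $u$ uniformly from $\{D,\dots,2D-1\}^N$, and put $\tilde a=\lfloor T\tilde p/2\rfloor+u$. Apply the original estimator to $\pi(\tilde a)$ and $|\tilde a|$.

Since $\tilde p-p\in\mathcal S$, there is $v\in\Lambda$ with $\|T(\tilde p-p)/2-v\|_\infty\le N^2L$. The vector $a=\tilde a-v$ has the same image and the same sum as $\tilde a$. It is uniformly distributed on a set of $D^N$ points contained in
$$
\mathcal C=\lfloor Tp/2\rfloor+\{D-N^2L,\dots,2D+N^2L-1\}^N .
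$$
The set $\mathcal C$ does not depend on the seed, and it has $(1+2/N^2)^ND^N\le2D^N$ points.

Every $a\in\mathcal C$ satisfies $a\ge Tp/2$ and $|a|\le T/2+3T/N\le T$, so it is a valid input. Moreover $a/|a|=(1-\beta)p+\beta p'$ for a probability vector $p'$ and some $\beta\le6/N$. Hence
$$
|H(a/|a|)-H(p)|\le\beta\log N+\log2\le1 .
$$
So the new estimator has accuracy $\epsilon+1$ whenever the original one succeeds on $a$. Given the seed, the probability of failure is at most twice the fraction of $\mathcal C$ on which the original estimator fails. The average of this fraction over the seed is at most $\rho$.

\paragraph{Proof of Theorem~\ref{thm:space}}
For large $\epsilon$, Lemma~\ref{lem:upper} gives error probability at most $\epsilon^{-k}$, so $\lceil K\rceil$ counters suffice. Conversely, suppose that $k$ counters suffice, where $1\le k\le K$. Theorem~\ref{thm:finite} gives $\rho\ge(C_\eta\epsilon)^{-k}$, so $k\ge(1-o(1))K$.

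This lower bound also applies with $\epsilon+1$, $2\rho$ and $\eta/2$ in place of $\epsilon$, $\rho$ and $\eta$. By Lemma~\ref{lem:lift}, a group sketch therefore needs
$$
s\ge(1-o(1))\,K\log_2(T/N^6)\ge\big(\tfrac17-o(1)\big)K\log_2T .
$$

For the upper bound in bits, take $k=\lceil K\rceil$ in Table~\ref{alg}. Replace each entry $X$ by $\lfloor X\rfloor$, clipped to $[-2T^2,T]$. The counters are then integers of absolute value at most $2T^3$, so they take $O(K\log T)$ bits. Let $W'$ be the value of $W_j$ after this change. Only entries on the support of $p$ affect $W'$. There are at most $T$ of them in a row, and each has weight $p_i\ge1/T$.

If one of these entries is clipped from below, then $\log W'\le-2T+T+H(p)\le0$. Otherwise $W'\le W$. So $W'\le W+1$, and \eqref{eq:light} holds with the leading factor 2 replaced by 3.

Unless one of these entries exceeds $T$, we have $W'\ge W/e$. The exception has probability at most $Te^{-T}$, because $\E e^X=1$. Since $\theta=2\epsilon\le\log T$, this is at most $\theta^{-2}$ for large $\epsilon$. So \eqref{eq:laplace} holds for $W'$ with its last term replaced by $(e+1)\theta^{-2}$. The proof of Lemma~\ref{lem:upper} now gives error probability at most $\epsilon^{-k}\le\rho$.

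\end{document}
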